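\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,color,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{pf}{\par\smallskip{\it Proof:}\ }
   {$\quad\square$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\GG}{\mathbb G}
\newcommand{\HH}{\mathbf H}
\newcommand{\G}{\mathbf G}
\newcommand{\Wc}{W_{\mathbb C}}
\newcommand{\Av}{\mathcal M}
\newcommand{\Sob}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
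\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{frontmatter}
\title{Quasi-passive linear systems on closed convex sets:\\
a logarithmic integral criterion for uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a well-posed linear system whose output is kept in a closed
convex set by a reaction normal to this set. We assume that for large
real $s$ the transfer function $\HH(s)$ from the reaction to the output
is coercive, with a constant that decays at most polynomially. Let
$r(\sigma)$ be the infimum of $|s|$ over the points with
$\re s\geq\sigma$ at which $\HH(s)+\HH(s)^*\geq0$ fails. We show that
solutions (with square integrable reaction and continuous output of
bounded variation) are unique for every convex constraint imposed
jointly on finitely many copies of the system and finitely many
integrators, if and only if
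$\int^\infty\sigma^{-2}\log r(\sigma)\dd\sigma=\infty$. If the integral
converges, then four copies and three integrators, with a suitable
constraint, have two different $C^\infty$ motions for zero initial state
and a constant input. One copy is enough if the integral converges also
with $(\log r)^2$ in place of $\log r$. When $s\HH(s)$ is bounded and
uniformly coercive on a right half-plane, the criterion also gives
existence and continuous dependence. We apply these results to a string
with rigid stops and to systems with accumulating delays, where we
obtain a sharp $\log\log$ condition.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The subject of this paper is the motion of a linear, usually infinite
dimensional system when one of its outputs is forced to stay in a convex
set. The standard assumption that makes this motion unique is passivity.
For finite dimensional systems we refer to \cite{CHS,CIV,CS} and to the
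survey \cite{BT}. In infinite dimensions, Singh, Fueyo and Weiss
\cite{SFW}, building on \cite{SWT}, have proved that an incrementally
scattering passive system can be projected onto any closed convex set
with nonempty interior, and that the result is again well-posed and
incrementally scattering passive.

Let $\Sigma$ be a well-posed linear system with an input $\lambda$ (the
{\it reaction}) and an output $w$, both with values in a real Hilbert
space $W$. If $w$ is confined to a closed convex set $K\subset W$, then
the constrained system is
\begin{equation}\label{CS}
   w=q+\F\lambda,\qquad w(t)\in K,\qquad -\lambda(t)\in N_K(w(t)).
\end{equation}
Here $N_K$ is the normal cone, $\F$ is the input-output map from
$\lambda$ to $w$, and $q$ is the response to the initial state and to
any other inputs. We denote the transfer function of $\F$ by $\HH$.

Two cases are of special interest. The first is the projected system of
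\cite[Sect.~4]{SFW}, with finitely many scalar constraints and a linear
generator $A$. Then $W$ is a finite dimensional subspace of the state
space, with orthogonal projection $P$, and $\HH(s)=P(sI-A)^{-1}|_W$.
Passivity makes $\HH$ positive real. The second case is a structure with
rigid stops, such as the string or the tuned mass damper that motivate
\cite{SFW}. Now $\lambda$ is a contact force and $w$ is a displacement.
Passivity makes $s\HH(s)$ positive real, but $\HH$ need not be positive
real on any right half-plane. This happens already for a uniform string.

{\bf Our aim} is to find out how much passivity is really needed for
uniqueness in \eqref{CS}. We write $\re\HH=\frac12(\HH+\HH^*)$ and we
assume throughout that, for some $k\geq1$,
\begin{equation}\label{coer}
   \re\HH(\sigma)\geq\sigma^{-k}I\qquad
   \mbox{for all large real }\sigma.
\end{equation}
The {\it passivity bandwidth} of $\Sigma$ is the function
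\begin{equation}\label{band}
   r(\sigma)=\inf\{\,|s|\ \mid\ \re s\geq\sigma,\ \
   \re\HH(s)\not\geq0\,\},
\end{equation}
where $\inf\emptyset=\infty$. We call $\Sigma$ {\it quasi-passive} if
\begin{equation}\label{QP}
   \int^\infty\frac{\log r(\sigma)}{\sigma^2}\dd\sigma=\infty.
\end{equation}
The name is suggested by the Denjoy--Carleman criterion for
quasi-analyticity, in which the same integral appears, see
\cite{Koosis}.

Our main result (Theorem \ref{main}) states that, under \eqref{coer},
{\it quasi-passivity is necessary and sufficient for uniqueness under all
convex constraints imposed jointly on finitely many copies of $\Sigma$
and finitely many integrators}. Solutions are understood to have
$\lambda\in L^2$ and $w$ continuous and of bounded variation. When
\eqref{QP} fails, four copies and three integrators suffice for a
counterexample. In it the initial state is zero, the input is constant,
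$K$ is bounded with nonempty interior and the two solutions are of class
$C^\infty$. Thus the failure is not caused by impacts or by rough
inputs. If $s\HH(s)$ is bounded and uniformly coercive on a right
half-plane, then \eqref{QP} also gives existence and continuous
dependence for $q\in\Sob^1$ with $q(0)\in K$ (Theorem \ref{exist}).

The equivalence becomes false if $\Sigma$ is tested alone, see Remark
\ref{alone}. One copy and three integrators are enough for a
counterexample if $\sigma^{-2}(\log r)^2$ is integrable (Theorem
\ref{single}), in particular if $r$ grows polynomially. We do not know
whether one copy is always enough. Our results do not contain those of
\cite{SFW}, which cover nonlinear systems, and also constraints on the
whole state, for which \eqref{coer} fails if $A$ is unbounded.

The closest earlier uniqueness theorems assume positive realness,
possibly after a shift of the variable $s$ (the pole shifting of
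\cite{CHS}). This is the case when $r(\sigma)=\infty$ for large
$\sigma$. Positivity of this kind is also the basis of the theorem of
Lebeau and Schatzman \cite{LS} on the wave equation in a half-space. For
complementarity problems with $\HH(s)$ behaving like $s^{-a}$,
uniqueness was proved for $0<a<1$ by Stewart and Wendt \cite{SW} and
disproved for $1<a<2$ by Stewart \cite{Stewart}. For the older
counterexamples with $a=2$ we refer to \cite{Ballard}. For rational
$\HH$, uniqueness among solutions with rational Laplace transforms is
characterized in \cite{HSW}. We are not aware of an earlier necessary
and sufficient condition for general irrational transfer functions.

Our approach to sufficiency is a frequency localized energy estimate,
iterated as in Osgood's uniqueness theorem. For necessity, we build an
input that starts from zero and extracts energy from the system. One
integrator stores this energy, and two more serve to place the resulting
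trajectories on the boundary of a fixed convex set. Several ideas here
have predecessors. Testing a system against passive environments is the
idea of the converse passivity theorems for stability \cite{CH,KS}.
Complex signals make a frequency condition exact in the complex version
of the Aizerman conjecture \cite{HP}. Chains of modes accumulating at
the initial time are classical in counterexamples to uniqueness for
linear partial differential equations, see \cite{CJS} and, for a sharp
Osgood condition, \cite{DP}.

Section \ref{sec2} contains background material, and in Section
\ref{sec3} we study the function $r$. Uniqueness and existence for
quasi-passive systems are proved in Section \ref{sec4}. In Section
\ref{sec5} we construct the convex set, and in Section \ref{sec6} we
prove the main result. Section \ref{sec7} treats a string with rigid
stops. In Section \ref{sec8} we determine how strong the early echoes in
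a system with accumulating delays may be.

\section{Well-posed linear systems with a constrained output}
\label{sec2}

We need only the input-output description of well-posed systems, for
which we refer to \cite{Staffans,Weiss}. We denote by $\Wc$ the
complexification of $W$, with the inner product linear in the first
argument. Functions on $[0,\infty)$ are extended by zero to $t<0$, and
$\Sob^1$ is the usual Sobolev space.

The input-output map $\F$ is a causal and shift-invariant linear
operator on $L^2_{\rm loc}([0,\infty);W)$. There are $\sigma_*\geq1$ and
$M>0$ such that $\HH$ is analytic and $\|\HH(s)\|\leq M$ on an open
half-plane containing $\{\re s\geq\sigma_*\}$. If $\sigma\geq\sigma_*$
and $f=e^{-\sigma t}\mu\in L^2$, then the Fourier transform of
$e^{-\sigma t}\F\mu$ is $\HH(\sigma+i\omega)\hat f(\omega)$. Hence
\begin{equation}\label{Fbound}
   \|\F\mu\|_{L^2(0,t)}\leq Me^{\sigma_*t}\|\mu\|_{L^2(0,t)}
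   \qquad\forall\,t>0.
\end{equation}
We put $M_1=Me^{\sigma_*}$. If $\mu\in C^\infty(\R;W)$ vanishes for
$t\leq0$, then the same is true for $\F\mu$, and
$(\F\mu)^{(j)}=\F\mu^{(j)}$.

We assume from now on that \eqref{coer} holds for $\sigma\geq\sigma_*$.
In the first case of Section \ref{sec1}, \eqref{coer} is true for every
semigroup generator $A$, because $\sigma\HH(\sigma)\to I$. In the second
case, if $s\HH(s)$ is positive real and $\re\HH(1)\geq cI$ with $c>0$,
then \eqref{coer} follows from Harnack's inequality.

For a closed convex set $K\subset W$ and $x\in K$, the normal cone is
$$ N_K(x)=\{p\in W\mid\ip{p}{y-x}\leq0\ \ \forall\,y\in K\}.$$
The operator $N_K$ is monotone. If $P_K$ is the projection onto $K$,
then $p\in N_K(x)$ is equivalent to $P_K(x+p)=x$. Moreover, $I-P_K$ is
the gradient of $\frac12{\rm dist}(\cdot,K)^2$ and it has Lipschitz
constant at most $1$, see \cite{Brezis}.

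\begin{definition}
Let $T>0$ and $q\in L^2([0,T];W)$. A {\em solution} of \eqref{CS} on
$[0,T]$ is a pair $(w,\lambda)$, where $w:[0,T]\to K$ is continuous and
of bounded variation and $\lambda\in L^2([0,T];W)$, such that
\eqref{CS} holds almost everywhere.
\end{definition}

For $m\geq1$ and $l\geq0$, we denote by $\Sigma^{m,l}$ the system formed
by $m$ copies of $\Sigma$ and $l$ scalar integrators, with no
interconnection. Its transfer function is
$$ {\rm diag}\,(\HH(s),\ldots,\HH(s),1/s,\ldots,1/s),$$
and its signals take values in $W^m\times\R^l$. This system also
satisfies \eqref{coer}, and it has the same passivity bandwidth as
$\Sigma$. If we identify $W^2$ with $\Wc$, with the real inner product
$\re\ip{\cdot}{\cdot}$, then $\Sigma^{2,0}$ is just $\Sigma$ acting on
complex signals.

{\color{blue}\begin{lemma}\label{expo}
Let $s=\sigma+i\omega$ with $\sigma\geq\sigma_*+1$, and let
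$\varphi\in\Wc$ be a unit vector. Put $u(t)=e^{st}\varphi$ for $t\geq0$,
$h=\re\ip{\HH(s)\varphi}{\varphi}$ and
$\beta=\ip{\HH(s)\varphi}{\bar\varphi}/(4s)$. Then for $t\in[0,1]$,
\begin{align}
   \re\int_0^t\ip{u}{\F u}
   &=\frac{h}{2\sigma}e^{2\sigma t}+O(e^{\sigma t}),\label{expC}\\
   \int_0^t\ip{\re u}{\F\re u}
   &=\frac{h}{4\sigma}e^{2\sigma t}+\re(\beta e^{2st})
   +O(e^{\sigma t}),\label{expR}
\end{align}
with constants that depend only on $M_1$.
\end{lemma}}

\begin{pf}
The Laplace transform of $\F u-\HH(s)u$ is
$(\HH(\zeta)-\HH(s))\varphi/(\zeta-s)$. On $\re\zeta\geq\sigma_*$ this
function is analytic, bounded and $O(1/|\zeta|)$, so it belongs to the
Hardy space $H^2$. Its norm at $\zeta$ is at most $2M/|\zeta-s|$. The
Paley--Wiener theorem gives $\|\F u-\HH(s)u\|_{L^2(0,1)}\leq2M_1$. Since
$\|u\|_{L^2(0,t)}\leq e^{\sigma t}$, we may replace $\F u$ with
$\HH(s)u$ in both integrals. It remains to integrate, using for
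\eqref{expR} that
$2\ip{\re x}{\re y}=\re\ip{y}{x}+\re\ip{y}{\bar x}$.
\end{pf}

\section{The passivity bandwidth}\label{sec3}

The function $r$ from \eqref{band} is nondecreasing on
$[\sigma_*,\infty)$ and $r(\sigma)\geq\sigma$. We shall use the
generalized inverse of $\log r$,
$$ \alpha(L)=\inf\{\sigma\geq\sigma_*\mid r(\sigma)>e^L\},
   \qquad L\geq0,$$
which is finite and nondecreasing. For $p\in\{1,2\}$, Tonelli's theorem
gives
$$ \mathcal I_p:=\int_{\sigma_*}^\infty
   \frac{(\log r(\sigma))^p}{\sigma^2}\dd\sigma
   =\int_0^\infty\frac{pL^{p-1}}{\alpha(L)}\dd L .$$
Quasi-passivity means that $\mathcal I_1=\infty$. Since $\alpha$ is
monotone, for every geometric sequence $L_n\to\infty$ we have
\begin{equation}\label{series}
   \mathcal I_p<\infty\quad\Longleftrightarrow\quad
   \sum_n\frac{L_n^p}{\alpha(L_n)}<\infty .
\end{equation}

The definition of $r$ involves only the sign of $\re\HH$. The next lemma
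converts this into quantitative information. It is the only place where
\eqref{coer} is used.

{\color{blue}\begin{lemma}\label{harnack}
Let $\sigma\geq\sigma_*$, $\delta\geq0$ and $\Omega>0$. Assume that
$\re\HH(\zeta)\geq-\delta I$ whenever $\re\zeta=\sigma$ and
$|\zeta|<\Omega$. Then
\begin{equation}\label{lower}
   \re\HH(s)\geq\Big(\frac{1}{4|s|^{k+2}}-\delta
   -\frac{8M|s|}{\Omega}\Big)I\qquad\mbox{for }\ \re s\geq2\sigma.
\end{equation}
\end{lemma}}

\begin{pf}
For a unit vector $\varphi$, the function
$h(s)=\re\ip{\HH(s)\varphi}{\varphi}$ is harmonic and $|h|\leq M$. Hence
$h(s)=\int\mathcal P_sh^+-\int\mathcal P_sh^-$, where we integrate over
the line $\re\zeta=\sigma$, $h^\pm$ are the positive and negative parts
of $h$, and $\mathcal P_s(\zeta)=(\re s-\sigma)/(\pi|s-\zeta|^2)$. On
this line $|2\sigma-\zeta|=|\zeta|$ and $|s-\zeta|\leq2|s||\zeta|$, so
that $\mathcal P_s\geq\mathcal P_{2\sigma}/(4|s|^2)$. By \eqref{coer},
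$$ \int\mathcal P_sh^+\geq\frac{h(2\sigma)}{4|s|^2}
   \geq\frac{1}{4|s|^{k+2}} .$$
If $|s|\leq\Omega/2$ and $|\zeta|\geq\Omega$, then
$$ \mathcal P_s(\zeta)\leq\frac{4|s|}{\pi|\zeta|^2}
   \leq\frac{8|s|}{\pi(\Omega^2+(\im\zeta)^2)} .$$
Thus the integral of $\mathcal P_s$ over $|\zeta|\geq\Omega$ is at most
$8|s|/\Omega$, and this bound is trivial if $|s|>\Omega/2$. It follows
that $\int\mathcal P_sh^-\leq\delta+8M|s|/\Omega$.
\end{pf}

{\color{blue}\begin{lemma}\label{modes}
Let $p\in\{1,2\}$, assume that $\mathcal I_p<\infty$ and put $L_n=2^n$.
Then for all large $n$ there are points $s_n$, with
$\sigma_n=\re s_n\geq\sigma_*+1$, and unit vectors $\varphi_n\in\Wc$
such that
$$ |s_n|\leq e^{L_n},\qquad
   \re\ip{\HH(s_n)\varphi_n}{\varphi_n}\leq-e^{-L_n},\qquad
   \sum_n\frac{L_n^p}{\sigma_n}<\infty .$$
\end{lemma}}

\begin{pf}
Put $L_n'=L_n/(k+4)$ and $\sigma_n=\alpha(L_n')/3$. The series converges
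by \eqref{series}, and in particular $\sigma_n\to\infty$. For large $n$
we have $\sigma_*\leq2\sigma_n<\alpha(L_n')$, hence
$r(2\sigma_n)\leq e^{L_n'}$. So $\re\HH(s)\not\geq0$ at some $s$ with
$\re s\geq2\sigma_n$ and $|s|\leq2e^{L_n'}$. For this $s$, with
$\delta=e^{-L_n}$ and $\Omega=e^{L_n}$, the right side of \eqref{lower}
is positive if $n$ is large. Therefore the hypothesis of Lemma
\ref{harnack} fails at some point $s_n$ of the line
$\re\zeta=\sigma_n$.
\end{pf}

\section{Quasi-passive systems on closed and convex sets}\label{sec4}

\subsection{Uniqueness}
If $(v,\mu)$ is the difference of two solutions of \eqref{CS}, then
$v=\F\mu$ and $\ip{\mu}{v}\leq0$ almost everywhere. The following
estimate allows an error in each of these relations.

{\color{blue}\begin{proposition}\label{stab}
Let $\Sigma$ satisfy \eqref{coer} and be quasi-passive. For all
$T,B,\eta_0>0$ there exists $\e>0$ with the following property. If
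$\mu,v:[0,T]\to W$ satisfy
$$ \|\mu\|_{L^2}+\sup\|v\|+\Var v\leq B,\qquad
   \|v-\F\mu\|_{L^2}\leq\e,\qquad\int_0^T\ip{\mu}{v}^+\leq\e,$$
then $\|\int_0^t\mu\|\leq\eta_0$ for all $t\in[0,T]$.
\end{proposition}}

\begin{pf}
Put $\eta(t)=\max_{\tau\leq t}\|\int_0^\tau\mu\|$ and
$\theta=1/(40(k+3))$. The positive constants $c,C,\kappa_0$ below depend
only on $T,B,M,k,\sigma_*$. We claim that if
\begin{equation}\label{stephyp}
   \e\leq\kappa\leq\kappa_0,\qquad\eta(t_0)\leq\kappa,\qquad
   \sigma\geq\sigma_*,\qquad r(\sigma)\geq1/\kappa,
\end{equation}
then
\begin{equation}\label{step}
   \eta(t_1)\leq\kappa^\theta\qquad\mbox{for all }t_1\in[t_0,T]
   \mbox{ with }\ t_1-t_0\leq\frac{\theta}{\sigma}\log\frac1\kappa .
\end{equation}
It is enough to show that $\|\int_J\mu\|\leq C\kappa^{2\theta}$ for
every such interval $J=[t_0,t_1]$. Put
$$ a=\kappa^{2/5},\qquad R=\kappa^{-8\theta},\qquad
   \mbox{so that}\quad R^{k+3}=\kappa^{-1/5}.$$
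If $\sigma>R$, then
$\|\int_J\mu\|\leq B\sqrt{t_1-t_0}\leq C\kappa^{2\theta}$. So we assume
that $\sigma\leq R$.

{\it Step 1: an upper bound for the energy.} Extend $\mu$ and $v$ by
zero to $\R$. The averaging operator $(\Av f)(t)=\frac1a\int_{t-a}^tf$
is a causal contraction on $L^2$ that commutes with $\F$. If $f$ has
compact support and bounded variation on $\R$, then
$\|f(\cdot+\tau)-f\|_{L^2}^2\leq|\tau|(\Var f)^2$. From this, and by
integration by parts,
\begin{equation}\label{BV}
   \|\Av f-f\|_{L^2},\ \|\Av^*f-f\|_{L^2}\leq\sqrt a\,\Var f,\qquad
   \|\hat f(\omega)\|\leq\frac{\Var f}{|\omega|}.
\end{equation}
Put $\mu_a=\Av\mu$, $\psi(t)=e^{-2\sigma(t-t_0)}\one_J(t)$ and
$$ Q=\int\psi^2\ip{\mu_a}{\F(\one_J\mu_a)} .$$
On $J$ we have
$\F(\one_J\mu_a)=\Av v-\Av(v-\F\mu)-\F(\one_{[0,t_0)}\mu_a)$, and on
$[0,t_0]$ we have $\|\mu_a\|\leq2\kappa/a$. Hence, by \eqref{Fbound},
$$ Q\leq\int\ip{\mu}{\Av^*(\psi^2\Av v)}+C\e+C\kappa/a .$$
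Since $0\leq\psi\leq1$ and $\Var\psi^2\leq2$, \eqref{BV} shows that
$\|\Av^*(\psi^2\Av v)-\psi^2v\|_{L^2}\leq C\sqrt a$. Moreover,
$\int\psi^2\ip{\mu}{v}\leq\e$. We conclude that $Q\leq C\kappa^{1/5}$.

{\it Step 2: a lower bound.} The function $f=\psi\mu_a$ satisfies
$\|f\|_{L^2}\leq B$ and $\Var f\leq C/a$. By Plancherel's theorem,
$$ 2\pi Q=\int_\R\re\ip{\HH(2\sigma+i\omega)\hat f(\omega)}
   {\hat f(\omega)}\dd\omega .$$
For $|\omega|\leq R$, Lemma \ref{harnack} with $\delta=0$ and
$\Omega=1/\kappa$ gives $\re\HH(2\sigma+i\omega)\geq cR^{-k-2}I$, if
$\kappa_0$ is small. For $R<|\omega|\leq1/(2\kappa)$ the integrand is
nonnegative, because $|2\sigma+i\omega|<r(\sigma)$. By \eqref{BV}, the
remaining frequencies contribute at least
$-C\kappa/a^2=-C\kappa^{1/5}$. Together with Step 1, this gives
$$ \int_{-R}^R\|\hat f(\omega)\|^2\dd\omega
   \leq CR^{k+2}\kappa^{1/5}=C/R .$$

{\it Step 3: proof of the claim.} We have $\int_J\mu_a=\int gf$, where
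$g(t)=e^{2\sigma(t-t_0)}\one_J(t)$ satisfies
$\|g\|_{L^2}+\Var g\leq C\kappa^{-2\theta}$. We apply Parseval's
identity, using Step 2 for $|\omega|\leq R$ and the bound \eqref{BV} on
$\hat g$ for $|\omega|>R$. The result is
$$ \Big\|\int_J\mu_a\Big\|\leq C\kappa^{-2\theta}R^{-1/2}
   =C\kappa^{2\theta}.$$
Finally,
$\|\int_J(\mu_a-\mu)\|\leq B\|\Av^*\one_J-\one_J\|_{L^2}\leq C\sqrt a$.
This proves \eqref{step}.

{\it Step 4: iteration.} Choose $L_0>0$ with
$e^{-L_0}\leq\min\{\kappa_0,\eta_0\}$, and put $L_n=L_0\theta^{-n}$ and
$h_n=\theta L_n/(2\alpha(L_n))$. By \eqref{series} there is an $N$ with
$h_1+\dots+h_N\geq T$. Take $\e=e^{-L_N}$. For $1\leq n\leq N$, the
claim with $\kappa=e^{-L_n}$ and $\sigma=2\alpha(L_n)$ says that
$\eta(t_0)\leq e^{-L_n}$ implies
$\eta(\min\{t_0+h_n,T\})\leq e^{-L_{n-1}}$. Starting from $\eta(0)=0$
and using this for $n=N,\ldots,1$, we get $\eta(T)\leq e^{-L_0}$.
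\end{pf}

{\color{blue}\begin{theorem}\label{unique}
Let $\Sigma$ satisfy \eqref{coer} and be quasi-passive. Then for every
closed convex $K\subset W$, every $T>0$ and every $q\in L^2([0,T];W)$,
the system \eqref{CS} has at most one solution on $[0,T]$.
\end{theorem}}

\begin{pf}
The difference $(v,\mu)$ of two solutions satisfies the hypotheses of
Proposition \ref{stab} for some $B$ and for every $\e$. Hence
$\int_0^t\mu=0$ for all $t$, so that $\mu=0$ and $v=0$.
\end{pf}

Only the monotonicity of $N_K$ was used, so the theorem remains true for
any monotone operator in place of $N_K$, even a time-varying one.

\subsection{Existence and continuous dependence}
Consider the following condition on $\G(s)=s\HH(s)$: for some $c,C>0$,
\begin{equation}\label{index1}
   \|\G(s)\|\leq C,\qquad\re\G(s)\geq cI\qquad
   \mbox{for }\ \re s\geq\sigma_*.
\end{equation}
It implies \eqref{coer}. For a structure with stops, $\G$ is the
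transfer function from force to velocity.

{\color{blue}\begin{theorem}\label{exist}
Let $\Sigma$ satisfy \eqref{index1} and be quasi-passive. Let
$K\subset W$ be closed and convex, and let $q\in\Sob^1((0,T);W)$ with
$q(0)\in K$. Then \eqref{CS} has a unique solution on $[0,T]$. It
satisfies $w\in\Sob^1$ and $\ip{\lambda}{\dot w}=0$ almost everywhere.
The map $q\mapsto w$ is continuous from the $\Sob^1$ norm to the
uniform norm.
\end{theorem}}

\begin{pf}
We use the Yosida approximation, as in \cite{Brezis}. For $\delta>0$
consider
$$ w_\delta=q+\F\lambda_\delta,\qquad
   \lambda_\delta=(P_Kw_\delta-w_\delta)/\delta .$$
On $L^2$ with the weight $e^{-2\sigma t}$ the norm of $\F$ is at most
$C/\sigma$. So these equations have a unique solution, by the
contraction principle. Let $\GG$ be the input-output map with transfer
function $\G$. Then $\dot w_\delta=\dot q+\GG\lambda_\delta$ and
$w_\delta(0)=q(0)$. The function ${\rm dist}(w_\delta,K)^2/(2\delta)$ is
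nonnegative, vanishes at $0$ and has the derivative
$-\ip{\lambda_\delta}{\dot w_\delta}$. Integrating by parts, we get
$\int_0^Te^{-2\sigma_*t}\ip{\lambda_\delta}{\dot w_\delta}\dd t\leq0$.
By \eqref{index1} and Plancherel's theorem,
\begin{equation}\label{apriori}
   c\|e^{-\sigma_*t}\lambda_\delta\|_{L^2(0,T)}
   \leq\|e^{-\sigma_*t}\dot q\|_{L^2(0,T)} .
\end{equation}
Thus $\lambda_\delta$ is bounded in $L^2$ and $w_\delta$ is bounded in
$\Sob^1$.

Put $\mu=\lambda_\delta-\lambda_{\delta'}$ and
$v=w_\delta-w_{\delta'}=\F\mu$. Since
$-\lambda_\delta\in N_K(w_\delta+\delta\lambda_\delta)$, we have
$\ip{\mu}{v}\leq-\ip{\mu}{\delta\lambda_\delta-\delta'\lambda_{\delta'}}$.
The right side tends to zero in $L^1$ as $\delta,\delta'\to0$. By
Proposition \ref{stab}, $\int_0^t\mu\to0$ uniformly. Hence
$v=\GG\int_0^\cdot\mu$ tends to zero in $L^2$, and also uniformly,
being bounded in $\Sob^1$. So $w_\delta\to w$ uniformly and
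$\lambda_\delta\to\lambda$ weakly in $L^2$, where $w\in\Sob^1$ takes
values in $K$ and $w=q+\F\lambda$.

Let $y=P_K(w-\lambda)$. Passing to the limit in
$\int\ip{\lambda_\delta}{y-P_Kw_\delta}\geq0$, we get
$\int\ip{\lambda}{y-w}\geq0$. On the other hand, the definition of $y$
gives $\ip{\lambda}{y-w}\leq-\|y-w\|^2$. Hence $y=w$, which means that
$-\lambda\in N_K(w)$. For almost every $t$ the function
$\ip{\lambda(t)}{w(\cdot)}$ has a minimum at $t$, so that
$\ip{\lambda}{\dot w}=0$. Uniqueness follows from Theorem \ref{unique}.

The bound \eqref{apriori} holds also for $\lambda$. If $q_n\to q$ in
$\Sob^1$ and $q_n(0)\in K$, we apply Proposition \ref{stab} to
$\mu=\lambda_n-\lambda$ and $v=w_n-w=\F\mu+q_n-q$. As above, we obtain
that $w_n\to w$ uniformly.
\end{pf}

\section{The convex set associated with a generating input}\label{sec5}

\begin{definition}\label{gen}
Let $0<T\leq1$, and let $\mu:[0,T]\to W$ be right continuous and of
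bounded variation, with $\mu(0)=0$. Denote by $V(t)$ its variation on
$[0,t]$, and put $E(t)=-\int_0^t\ip{\mu}{\F\mu}$. We call $\mu$ a
{\em generating input} of $\Sigma$ if for every $\e>0$ there is a
$c_\e>0$ such that
$$ E(t)\geq c_\e V(t)^{2+\e}>0\qquad\forall\,t\in(0,T].$$
\end{definition}

Thus, the energy $E$ extracted by a generating input is at all times
almost as large as the size of the input permits. For a system with at
least one integrator we denote
$$ q_0(t)=(0,\ldots,0,-2t).$$
This is the response when the initial state is zero, the last integrator
receives the constant input $-2$ and there are no other inputs.

{\color{blue}\begin{theorem}\label{convex}
If $\Sigma$ has a generating input, then there are $T>0$ and a bounded,
closed and convex set $K\subset W\times\R^3$ with nonempty interior,
such that \eqref{CS} for $\Sigma^{1,3}$ with $q=q_0$ has two solutions
of class $C^\infty$ on $[0,T]$, with different outputs in $W$.
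\end{theorem}}

\begin{pf}
Let $\mu_0$ be the generating input, with variation $V$ and energy
$E_0$. The function $V$ is nondecreasing and right continuous, with
$V(0)=0$. We say that $f\in C^\infty(0,T]$ has {\it order} $a$ if, for
every $\e>0$, $f$ and each of its derivatives are $O(V^{a-\e})$. If
$a>0$, such an $f$ extends by zero to a $C^\infty$ function on
$(-\infty,T]$. Orders add under multiplication. If $f$ has order $a$ and
$f\geq c_\e V^{a+\e}$ for every $\e>0$, then $f^p$ has order $pa$ for
every $p>0$. Indeed, each derivative of $f^p$ is a linear combination of
terms $f^{p-j}f^{(i_1)}\cdots f^{(i_j)}$.

{\it Step 1: smoothing.} Define
$$ \sqrt{\delta(t)}=\frac1{4M_1}\,
   \inf_{t\leq\tau\leq T}\frac{E_0(\tau)}{V(\tau)^2}.$$
Then $\delta$ is nondecreasing and $\delta\geq c_\e V^\e$ for every
$\e>0$. Let $\Theta\in C^\infty(\R;[0,1])$ be $0$ on $(-\infty,0]$ and
$1$ on $[1,\infty)$, and define
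$$ \mu(t)=\int_{(0,T]}\Theta\Big(\frac{t-\tau}{\delta(\tau)}\Big)
   \dd\mu_0(\tau).$$
For $j\geq0$ and $0<\e<1$ we have
$$ \int_{(0,t]}\delta^{-j}\dd V\leq C\int_{(0,t]}V^{-\e}\dd V
   \leq C\int_0^{V(t)}x^{-\e}\dd x .$$
So we may differentiate under the integral sign. We find that
$\mu\in C^\infty(\R;W)$ vanishes for $t\leq0$ and has order $1$. By
\eqref{Fbound} applied to the derivatives of $\mu$, the function
$v=\F\mu$ also has order $1$. Hence $E(t)=-\int_0^t\ip{\mu}{v}$ has
order $2$.

Both $\|\mu(t)\|$ and $\|\mu_0(t)\|$ are at most $V(t)$. By Minkowski's
inequality, $\|\mu-\mu_0\|_{L^2(0,t)}\leq\sqrt{\delta(t)}\,V(t)$.
Therefore $|E-E_0|\leq2M_1\sqrt\delta\,V^2\leq E_0/2$, and so
$E\geq E_0/2$.

{\it Step 2: the first integrator.} Put $d=E^{3/2}$. Both $d$ and
$\int_0^td$ have order $3$. After decreasing $T$ we therefore have
$\int_0^td\leq E(t)/2$, and then
$$ z(t)=\Big(2E(t)-2\int_0^td\Big)^{1/2}$$
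has order $1$. The input $p=(\mu,\dot z)$ of $\Sigma^{1,1}$ produces the
output $y=(v,z)$, and
$$ \ip{p}{y}=-\dot E+z\dot z=-d .$$
The function $b=\ip{p}{\dot y}$ has order $2$, so that $b^2=o(d)$ as
$t\to0$. We decrease $T$ so that on $[0,T]$
\begin{equation}\label{small}
   |b|\leq\tfrac12,\qquad4b^2\leq d,\qquad
   \sup\|p\|\cdot\sup\|\ddot y\|\leq\tfrac14 .
\end{equation}
For $t,t'\in[0,T]$ and $\Delta=t'-t$, Taylor's formula gives
\begin{equation}\label{T1}
   \ip{p(t)}{y(t')}=-d(t)+b(t)\Delta+\varrho,\qquad
   |\varrho|\leq\Delta^2/8 .
\end{equation}

{\it Step 3: the other two integrators.} Define, with values in $\R^2$,
$$ \mathbf n(t)=(0,1)+\sqrt{1-b(t)}\,(\cos t,\sin t),\qquad
   \gamma(t)=(0,-2t)+\int_0^t\mathbf n .$$
Then $\ip{\mathbf n}{\dot\gamma}=-b$ and
$\ip{\mathbf n(0)}{\ddot\gamma(0)}=1$. We decrease $T$ once more, so
that $\ip{\mathbf n(t)}{\ddot\gamma(t')}\geq\frac12$ for all
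$t,t'\in[0,T]$. Then
\begin{equation}\label{T2}
   \ip{\mathbf n(t)}{\gamma(t')-\gamma(t)}\geq-b(t)\Delta+\Delta^2/4 .
\end{equation}
The smooth pairs $w_\pm=(\pm y,\gamma)$,
$\lambda_\pm=(\pm p,\mathbf n)$ both satisfy the linear equation in
\eqref{CS} for $\Sigma^{1,3}$, with $q=q_0$. Their components $\pm v$
are different, because $E>0$.

{\it Step 4: the convex set.} By \eqref{small}--\eqref{T2},
\begin{align*}
   \ip{\lambda_\pm(t)}{w_\pm(t')-w_\pm(t)}&\geq\Delta^2/8\geq0,\\
   \ip{\lambda_\pm(t)}{w_\mp(t')-w_\pm(t)}
   &\geq2d(t)-2b(t)\Delta+\Delta^2/8\geq2d(t)-8b(t)^2\geq0 .
\end{align*}
Hence both curves $w_\pm$ lie in the closed convex set
$$ K_1=\{x\mid\ip{\lambda_\pm(t)}{x-w_\pm(t)}\geq0\
   \mbox{ for both signs and all }t\in[0,T]\}.$$
The functions $w_\pm,\lambda_\pm$ are bounded and the last component of
$\lambda_\pm$ is at least $1$. So $K_1$ contains the unit ball centered
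at $(0,\ldots,0,h)$, for $h$ large. Let $K$ be the intersection of $K_1$
with a closed ball that contains this unit ball and both curves. By the
definition of $K_1$, we have $-\lambda_\pm(t)\in N_K(w_\pm(t))$ for all
$t\in[0,T]$.
\end{pf}

\section{Necessity of quasi-passivity}\label{sec6}

\subsection{The main result}

{\color{blue}\begin{theorem}\label{main}
For a well-posed linear system $\Sigma$ that satisfies \eqref{coer}, the
following statements are equivalent:
\begin{enumerate}[(i)]
\item $\Sigma$ is quasi-passive.
\item For all $m\geq1$ and $l\geq0$, every closed convex
      $K\subset W^m\times\R^l$, every $T>0$ and every $q\in L^2$, the
      system \eqref{CS} for $\Sigma^{m,l}$ has at most one solution on
      $[0,T]$.
\item For every bounded, closed and convex $K\subset W^4\times\R^3$ with
      nonempty interior and every $T>0$, the system \eqref{CS} for
      $\Sigma^{4,3}$ with $q=q_0$ has at most one solution of class
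      $C^\infty$ on $[0,T]$.
\end{enumerate}
\end{theorem}}

\begin{pf}
Theorem \ref{unique} applied to $\Sigma^{m,l}$ shows that (i) implies
(ii), and clearly (ii) implies (iii). Now assume that
$\mathcal I_1<\infty$. We construct a generating input of
$\Sigma^{4,0}$. By Theorem \ref{convex}, this contradicts (iii).

Take $L_n,s_n,\sigma_n,\varphi_n$ from Lemma \ref{modes}, with $p=1$.
Choose a nondecreasing sequence $N_n\to\infty$, with $N_n\geq1$, such
that $\sum N_{n+2}L_n/\sigma_n<\infty$, and put $A_n=e^{-N_nL_n}$. Then
\begin{equation}\label{An}
   A_{n+1}\leq A_n^2,\qquad
   \lim_{n\to\infty}A_ne^{jL_n}=0\quad\mbox{for every }j.
\end{equation}
The times
$$ t_n=\sum_{j\geq n}\frac1{\sigma_j}\log\frac{A_j}{A_{j+2}}$$
are finite and decrease to $0$. We consider only $n\geq n_0$, where
$n_0$ is large, in particular $t_{n_0}\leq1$. We identify $W^4$ with
$\Wc\times\Wc$. Put $\mu(0)=0$ and
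$$ \mu(t)=A_{n+2}\,e^{s_n(t-t_{n+1})}\varphi_n\qquad
   \mbox{for }\ t\in[t_{n+1},t_n),$$
where this vector is placed in the first factor if $n$ is even, and in
the second factor if $n$ is odd. On $[t_{n+1},t_n)$ the amplitude
$a(t)=\|\mu(t)\|$ grows from $A_{n+2}$ to $A_n$.

Let $t\in[t_{n+1},t_n)$. The response to the earlier pieces of the other
parity is orthogonal to $\mu(t)$. The earlier pieces of the same parity
have amplitude at most $A_{n+2}$. By \eqref{Fbound}, they change
$E(t)-E(t_{n+1})$ by at most $M_1a(t)A_{n+2}$. For the current piece we
use \eqref{expC} and $\sigma_n\leq e^{L_n}$. Altogether, with $C$
independent of $n$,
\begin{align}
   E(t)-E(t_{n+1})&\geq\tfrac12e^{-2L_n}a(t)^2-Ca(t)A_{n+2}\nonumber\\
   &\geq\tfrac14e^{-2L_n}a(t)^2-C^2e^{2L_n}A_{n+2}^2 .\label{incr}
\end{align}
Letting $t\to t_n$ and using \eqref{An}, we get
$E(t_n)-E(t_{n+1})\geq\frac15e^{-2L_n}A_n^2$ for all $n\geq n_0$. Since
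$E(0)=0$, it follows that $E(t_{n+1})\geq\frac15e^{-4L_n}A_{n+1}^2$.
Substituting this in \eqref{incr} and using \eqref{An} again, we obtain
\begin{equation}\label{Elow}
   E(t)\geq\tfrac16e^{-4L_n}\big(a(t)^2+A_{n+1}^2\big).
\end{equation}

The variation of the piece number $j$, including its two jumps, is at
most $3e^{L_j}A_j$, and $e^{L_{j+1}}A_{j+1}\leq(e^{L_j}A_j)^2$. The
current piece contributes at most $2e^{L_n}a(t)$ to $V(t)$. Hence
$$ V(t)\leq6e^{2L_n}\big(a(t)+A_{n+1}\big)\leq12e^{2L_n}A_n .$$
The first inequality and \eqref{Elow} give $E(t)\geq ce^{-8L_n}V(t)^2$.
The second inequality and \eqref{An} give $V(t)^\e\leq C_\e e^{-8L_n}$
for every $\e>0$. So $\mu$ is a generating input on $[0,T]$, for any
positive $T<t_{n_0}$.
\end{pf}

The condition \eqref{index1} is inherited by $\Sigma^{m,l}$. Hence, for
systems that satisfy \eqref{index1}, quasi-passivity is also equivalent
to the validity of all the conclusions of Theorem \ref{exist} for every
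$\Sigma^{m,l}$.

\subsection{A single copy of the system}
With one copy, the extracted energy oscillates and successive pieces of
the input are no longer orthogonal. We overcome this by choosing signs
and stopping times, at the cost of one logarithm.

{\color{blue}\begin{theorem}\label{single}
If $\Sigma$ satisfies \eqref{coer} and $\mathcal I_2<\infty$, then
$\Sigma$ has a generating input. Hence, the conclusion of Theorem
\ref{convex} holds for $\Sigma^{1,3}$.
\end{theorem}}

\begin{pf}
{\it Step 1: test signals.} Take $L_n,s_n,\sigma_n,\varphi_n$ from Lemma
\ref{modes}, with $p=2$, and put $\tau_n=3L_n/\sigma_n$, so that
$\tau_n\to0$. Let $u_n,h_n,\beta_n$ be as in Lemma \ref{expo}. After
multiplying $\varphi_n$ by a number of modulus one, we may assume that
$\beta_ne^{2s_n\tau_n}$ is real and nonpositive. Put
$$ g_n=\frac{|h_n|}{4\sigma_n}+|\beta_n|\geq\frac{e^{-2L_n}}4,\qquad
   p_n=\frac{e^{-3L_n}}{\sqrt{g_n}}\re u_n,\qquad
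   S_n(t)=\int_0^t\ip{p_n}{\F p_n}.$$
By \eqref{expR}, $S_n\leq1+O(e^{-L_n})$ on $[0,\tau_n]$ and
$S_n(\tau_n)=-1+O(e^{-L_n})$. So for $n\geq n_0$, with $n_0$ large,
\begin{equation}\label{probe}
   S_n\leq2\ \mbox{ on }[0,\tau_n],\qquad S_n(\tau_n)\leq-\tfrac12 .
\end{equation}
For $0\leq\tau\leq\tau_n$, the variation of $\one_{[0,\tau)}p_n$ on $\R$
is at most $6e^{2L_n}$.

Choose positive integers $N_n\to\infty$ with
$\sum N_nL_n^2/\sigma_n<\infty$. Let $(n(j))_{j\geq1}$ be the
nondecreasing sequence in which each $n\geq n_0$ occurs $N_nL_n$ times.
Then $L_{n(j)}=o(j)$ and the times $t_j=\sum_{i\geq j}\tau_{n(i)}$ are
finite. Increasing $n_0$, we may assume that $t_1\leq1$. Put
$\Lambda_j=(16/17)^j$.

{\it Step 2: finite chains.} Fix $J>1$. We construct an input $\mu^J$,
equal to zero before $t_J$, such that the function
$\mathcal E(t)=\Lambda_J-\int_0^t\ip{\mu^J}{\F\mu^J}$ satisfies, for all
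$j<J$,
\begin{equation}\label{balance}
   \mathcal E(t_j)\geq\Lambda_j,\qquad
   \mathcal E\geq\Lambda_{j+1}/4\ \mbox{ on }[t_{j+1},t_j].
\end{equation}
Suppose that $\mu^J$ has been defined before $t_{j+1}$, and that
$\mathcal E(t_{j+1})\geq\Lambda:=\Lambda_{j+1}$. Let $v$ be the response
to this part of the input, continued by zero. Put $n=n(j)$,
$c=\sqrt{\Lambda/8}$ and
$$ X(t)=c\int_0^t\ip{p_n(\xi)}{v(t_{j+1}+\xi)}\dd\xi .$$
We continue the input by
$\mu^J(t_{j+1}+t)=\pm c\,\one_{[0,\tau)}(t)p_n(t)$ for $0\leq t<\tau_n$,
where the sign and $\tau\in[0,\tau_n]$ are to be chosen. For $t\leq\tau$
we have
$$ \mathcal E(t_{j+1}+t)\geq\Lambda-\Lambda S_n(t)/8\mp X(t),$$
and $\mathcal E$ is constant on $[t_{j+1}+\tau,t_j]$.

Let $\tau$ be the first time in $[0,\tau_n]$ at which $|X|=\Lambda/2$,
or $\tau=\tau_n$ if there is no such time. Choose the sign so that
$\mp X(\tau)\geq0$. By \eqref{probe}, $\mathcal E\geq\Lambda/4$ on
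$[t_{j+1},t_j]$. In the first case $\mathcal E(t_j)\geq\frac54\Lambda$,
and in the second case $\mathcal E(t_j)\geq\frac{17}{16}\Lambda$. This
proves \eqref{balance}.

{\it Step 3: the limit.} By a diagonal argument, there is a sequence
$J\to\infty$ along which the sign and the stopping time converge for
every $j$. The piece number $j$ is bounded by
$\sqrt{\Lambda_j}\,e^{o(j)}$, uniformly in $J$. Hence $\mu^J$ converges
in $L^2(0,t_1)$ to an input $\mu$ made of infinitely many such pieces.
For $t\in[t_{j+1},t_j)$, \eqref{balance} gives
$E(t)\geq\Lambda_{j+1}/4$, while for every $\e>0$,
$$ V(t)\leq\sum_{i\geq j}6\sqrt{\Lambda_i}\,e^{2L_{n(i)}}
   \leq C_\e\Lambda_j^{1/2-\e}.$$
So $\mu$ is a generating input on $[0,T]$, for any positive $T<t_1$.
\end{pf}

\begin{remark}
{\rm Theorem \ref{single} applies to $\HH(s)=s^{-a}$ with $a>1$. It also
applies to $\HH(s)=D/s$, where $D$ is a real matrix with $D+D^*>0$ and
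$D\neq D^*$, which describes an oblique projection. In both cases
$\re\HH\geq0$ fails along a ray in the open right half-plane, so that
$r(\sigma)\leq C\sigma$.}
\end{remark}

\section{String equation with rigid stops}\label{sec7}

We return to the string from \cite[Sect.~7]{SFW}, whose displacement $z$
is constrained at two points $0<a_1<a_2<\pi$. In \cite{SFW} the
constraint is imposed by a projection in the energy space, which
modifies the relation between displacement and velocity. Here we impose
it by contact forces:
$$ \left\{\begin{array}{l}
   z_{tt}=z_{\xi\xi}+\lambda_1(t)\delta_{a_1}+\lambda_2(t)\delta_{a_2},
   \qquad z(\pi,t)=0,\\[1mm]
   -z_\xi(0,t)+b^2z_t(0,t)=\sqrt2\,b\,u(t),\\[1mm]
   w(t)=(z(a_1,t),z(a_2,t))\in K,\qquad-\lambda(t)\in N_K(w(t)),
   \end{array}\right.$$
where $b\neq0$ and $K\subset\R^2$ is closed and convex. This is of the
form \eqref{CS}. If the initial state has finite energy and
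$u\in L^2_{\rm loc}$, then $q\in\Sob^1_{\rm loc}$, by d'Alembert's
formula.

Put $\varrho=(1-b^2)/(1+b^2)$. The Green function of
$s^2-\partial_\xi^2$ shows that $\G(s)=s\HH(s)$ is the symmetric matrix
with the entries
$$ \G_{ij}(s)=\frac{e^{-s(a_j-a_i)}(1+\varrho e^{-2sa_i})
   (1-e^{-2s(\pi-a_j)})}{2(1+\varrho e^{-2\pi s})},\qquad i\leq j.$$
Hence $\|\G(s)-\frac12I\|\leq Ce^{-\tau\re s}$ for some $\tau>0$. So
\eqref{index1} holds, and
$$ \re\HH(s)\geq\Big(\frac{\re s}{2|s|^2}
   -\frac{Ce^{-\tau\re s}}{|s|}\Big)I .$$
It follows that $r(\sigma)\geq ce^{\tau\sigma}$, so the string is
quasi-passive. By Theorem \ref{exist}, if the initial displacement
satisfies the constraint, then there is a unique solution, and the stops
do no work. (For a uniform string one can also argue by characteristics,
see \cite{Schatzman} for a point obstacle.)

On the other hand, $r(\sigma)$ is finite for every $\sigma$. Indeed,
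$$ |s|^2\re\HH_{11}(s)=\sigma\re\G_{11}(s)+\omega\im\G_{11}(s),
   \qquad s=\sigma+i\omega .$$
As a function of $\omega$, $\im\G_{11}$ is odd and almost periodic. It
is not identically zero, since $\G_{11}$ is bounded and not constant. So
it falls below a fixed negative number at arbitrarily large $\omega>0$.
Thus, no shift makes $\HH$ positive real.

\section{Systems with accumulating delays}\label{sec8}

In Section \ref{sec7} the first echo arrives after a positive time. Now
we allow echoes with arbitrarily small delays. Let $W$ be finite
dimensional and
\begin{equation}\label{echo}
   \HH(s)=\frac{\G(s)}s,\qquad
   \G(s)=D+\int_{(0,\infty)}e^{-st}\dd\nu(t),
\end{equation}
where $D=D^*>0$ and $\nu$ is a real matrix-valued measure whose total
variation $|\nu|$ is finite. Then \eqref{index1} holds for large
$\sigma_*$. The following theorem says how weak the early echoes must
be. The passage between its $\log\log$ integral and the integral
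\eqref{QP} is familiar from Levinson's $\log\log$ theorem, see
\cite{Koosis}.

{\color{blue}\begin{theorem}\label{loglog}
Let $\rho:(0,1]\to(0,1/e]$ be nondecreasing, and consider the condition
\begin{equation}\label{LL}
   \int_0^1\log\log\frac1{\rho(t)}\dd t=\infty .
\end{equation}
\begin{enumerate}[(i)]
\item If \eqref{LL} holds, then every system \eqref{echo} with
      $|\nu|((0,t])\leq\rho(t)$ for all small $t$ is quasi-passive, so
      that Theorem \ref{exist} applies to it.
\item If \eqref{LL} fails, then the scalar system with
      \begin{equation}\label{dyadic}
         \G(s)=1+\sum_{j\geq1}a_je^{-s/2^j},\qquad
         a_j=2^{-j-1}\rho(2^{-j}),
      \end{equation}
      is not quasi-passive, although $|\nu|((0,t])\leq\rho(t)$ for all
      $t\leq1$ and $\re\G(s)\geq\frac12$ for $\re s\geq0$.
\end{enumerate}
\end{theorem}}

\begin{pf}
Put $b_j=-\log\rho(2^{-j})\geq1$ and $x_j=2^jb_j$. Then
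\begin{equation}\label{sum}
   \sum_{j\geq1}\int_{x_j}^{x_{j+1}}\frac{2^{-j}\sigma}{\sigma^2}
   \dd\sigma=\sum_{j\geq1}2^{-j}\log\frac{x_{j+1}}{x_j}
   =\sum_{j\geq2}2^{-j}\log\frac{x_j}{x_1}.
\end{equation}
This is infinite if and only if $\sum2^{-j}\log b_j=\infty$, which is
equivalent to \eqref{LL}. Below, $j$ is large and
$\sigma\in[x_j,x_{j+1})$.

(i) For $\re s\geq\sigma$ we split the integral in \eqref{echo} at
$t=2^{-j-1}$. Since $b_{j+1}>\sigma/2^{j+1}$, we obtain
$\|\G(s)-D\|\leq Ce^{-\sigma/2^{j+1}}$. Moreover,
$$ |s|^2\re\HH(s)\geq(\re s)D-|s|\,\|\G(s)-D\|\,I .$$
Hence $\log r(\sigma)\geq2^{-j-1}\sigma-C$, and \eqref{sum} gives
$\mathcal I_1=\infty$.

(ii) The bounds on $\nu$ and $\re\G$ follow from \eqref{dyadic}. Let $N$
be the least integer with $2^Na_je^{-\sigma/2^j}\geq8\sigma$, so that
$N\geq3$. Put $\omega=\pi2^{j-1}(1+2^N)$ and $s=\sigma+i\omega$. Then
$\sin(\omega/2^n)$ equals $0$ for $n<j$ and $1$ for $n=j$. It is
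positive for all $n>j$ except $n=j+N-1$, where it is at least
$-\pi2^{-N}$. Therefore
\begin{align*}
   |s|^2\re\HH(s)&=\sigma\re\G(s)
   -\omega\sum_na_ne^{-\sigma/2^n}\sin(\omega/2^n)\\
   &\leq2\sigma-\omega2^{-N}(8\sigma-\pi)<0 .
\end{align*}
So $r(\sigma)\leq|s|\leq C4^j\sigma\exp(b_j+\sigma/2^j)$. Since
$2^j\leq\sigma$ and $b_j\leq\sigma/2^j$, we get
\begin{equation}\label{rup}
   \log r(\sigma)\leq2^{1-j}\sigma+3\log\sigma+C .
\end{equation}
Now \eqref{sum} gives $\mathcal I_1<\infty$.
\end{pf}

For example, $\rho(t)=\exp(-\exp(t^{-a}))$, with $a>0$, satisfies
\eqref{LL} exactly when $a\geq1$. By Theorem \ref{main}, even doubly
exponentially weak echoes can thus destroy uniqueness for a structure
with convex stops that is strictly passive from force to velocity. If
$\rho=1/e$, then \eqref{rup} shows that $r$ grows polynomially. In this
case Theorem \ref{single} gives a counterexample with a compact convex
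set in $\R^4$.

\begin{remark}\label{alone}
{\rm The system \eqref{dyadic} by itself has at most one solution for
every closed interval $K$, whatever $\rho$ is. Indeed, let $(v,\mu)$ be
the difference of two solutions and put $y(t)=\int_0^t\mu$. Then
$v=y+\sum a_jy(\cdot-2^{-j})$ and $\dot yv\leq0$. Suppose that
$Y=\max|y|>0$. Since $\sum a_j<\frac12$, the function $v$ has the sign
of $y$ wherever $|y|>Y/2$. So $|y|$ is nonincreasing there, which
contradicts $y(0)=0$. Hence Theorem \ref{main} would be false if only
$\Sigma^{1,0}$ were considered in (ii). For this system, the lack of
quasi-passivity shows only when it shares a constraint with other
systems.}
\end{remark}

\end{document}
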